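\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bga}{\boldsymbol\gamma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{On the exact relation between projected-ecdf and Sobolev tests of uniformity on the hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected-ecdf statistics test uniformity on the hypersphere through a weighted quadratic norm of the projected empirical process. We determine, in every dimension, exactly which Sobolev statistics have this form, both for positive and for signed weights. The weight is unique and is a fractional derivative of a simple transform of the kernel. On the $q$-dimensional sphere, a Sobolev statistic with coefficients $\{v_k\}$ has an explicit signed weight whenever $\sum_k k^{2q+2}v_k^4<\infty$. No weaker condition on the size of the coefficients suffices: if the series diverges, deleting coefficients at random almost surely leaves a statistic that has no weight. These results extend the theorem of Garc\'ia-Portugu\'es, Navarro-Esteban, and Cuesta-Albertos on the two classes, which treats finitely many non-null coefficients. They also correct it, since for $q\geq2$ the weight of a non-null finite Sobolev statistic is never a finite measure. The weights of several classical tests are computed.
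\end{abstract}
\begin{flushleft}
\small\textbf{Keywords:} Directional data; Fractional derivative; Hypersphere; Sobolev tests; Uniformity.
\end{flushleft}

\section{Introduction}

A basic question in directional statistics is whether a sample $\bX_1,\ldots,\bX_n$ on $\Omega_q:=\{\bx\in\mathbb{R}^{q+1}:\bx'\bx=1\}$, $q\geq1$, comes from the uniform distribution $\nu_q$; see \citet{MJ}. Many tests for this problem belong to the Sobolev class $\Sc$ of \citet{Beran} and \citet{Gine}, which is indexed by a sequence of coefficients. \citet{GNC}, henceforth GNC20, introduced a second class, built on the empirical cumulative distribution function (ecdf) of the projected sample and indexed by a weight measure $W$. It extends the Watson, Ajne, and Rothman tests to all dimensions and contains an Anderson--Darling test. It has recently been used for composite hypotheses by \citet{BP}.

GNC20 ask whether the two classes are in bijection. Their Theorem 2 gives a partial answer in two statements:\footnote{Statements and numbering refer to the arXiv version of August 2020.} (\textit{i}) probability weights and the Anderson--Darling weight generate Sobolev statistics; (\textit{ii}) every Sobolev statistic with finitely many non-null coefficients is generated by a finite, absolutely continuous, signed weight. The weight in (\textit{ii}) is identified only on the circle, and no converse is given for infinitely many coefficients, the case of every omnibus test.

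The same statistics appear in discrepancy theory as weighted cap discrepancies. \citet{Stolarsky} and \citet{BD} pass from the weight to the kernel, whereas \citet{BDM} represent a given positive definite kernel by replacing caps with other zonal functions. The Euclidean counterpart of our problem for positive weights, the description of scale mixtures of ball-intersection volumes, was solved by \citet{Gneiting} and is tied to the multiply monotone functions of \citet{Williamson}.

This paper answers the question of GNC20. Theorem \ref{th:exact} gives necessary and sufficient conditions in both directions, for each of their classes, together with an inversion formula. Theorem \ref{th:coef} replaces the finiteness of the coefficient sequence by a square-summability condition and proves that this condition is optimal. It also shows that statement (\textit{ii}) above fails for all $q\geq2$. The statement becomes true once the weight is allowed infinite mass near the endpoints, as the Anderson--Darling weight has.

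Section \ref{sec:weights} introduces the appropriate class of signed weights. Section \ref{sec:main} states the two theorems and applies them to known tests, and Section \ref{sec:closing} concludes. Proofs are in Appendix \ref{app:proofs}, supported by the classical results in Appendix \ref{app:req} and the lemmas in Appendix \ref{app:aux}.

\section{Projected-ecdf statistics with signed weights}\label{sec:weights}

\subsection{Admissible weights}

Throughout, $\lambda:=(q-1)/2$, $\alpha:=(q+1)/2$, and $y_+^0:=1_{\{y>0\}}$. Constants denoted by $C$, and those implicit in $\asymp$, depend only on $q$. The projection of $\nu_q$ on any direction has the distribution function $F_q$ with density $c_q(1-x^2)^{q/2-1}$ on $(-1,1)$, where $c_q:=\Gamma(\alpha)/(\sqrt{\pi}\,\Gamma(q/2))$. With $F_{n,\bga}$ the ecdf of $\bga'\bX_1,\ldots,\bga'\bX_n$, the projected-ecdf statistic is
\begin{align}\label{eq:P}
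P_{n,q}^W:=\int_{-1}^1\Delta_n(x)\dd W(F_q(x)),\qquad
\Delta_n(x):=n\int_{\Omega_q}\big(F_{n,\bga}(x)-F_q(x)\big)^2\,\nu_q(\mathrm{d}\bga).
\end{align}
The function $\Delta_n$ is even and vanishes at $\pm1$. Hence all weights are taken on $(0,1)$ and symmetric about $1/2$, with no loss of generality (GNC20, Proposition 1). Two statistics are identified when they agree on all samples of all sizes.

\begin{definition}[Classes of weights]
As in GNC20, $\Pc_+$, $\Pc_{\sigma+}$, and $\Pc_\pm$ collect the statistics \eqref{eq:P} for which $W$ is, respectively, a probability, a positive $\sigma$-finite measure, and a finite absolutely continuous signed measure. A weight $W$ is \emph{admissible} if $u(1-u)W(\mathrm{d}u)$ is a finite signed measure, so that
\[
\|W\|:=\int_0^1u(1-u)\dd|W|(u)<\infty.
\]
The class of statistics with an admissible weight is denoted by $\Pc_{\sigma\pm}$.
\end{definition}

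Since $\Delta_1=F_q(1-F_q)$ and $0\leq\Delta_n\leq n\Delta_1$, admissibility means exactly that \eqref{eq:P} converges absolutely for all samples. In this sense $\Pc_{\sigma\pm}$ is the largest projected-ecdf class.

Let $\mu_W$ be the image of $W$ under $u\mapsto F_q^{-1}(u)^2$. Because $F_q(x)(1-F_q(x))\asymp(1-x^2)^{q/2}$, the map $W\mapsto\mu_W$ is a bijection from the admissible weights onto the signed Radon measures $\mu$ on $[0,1)$ such that
\begin{align}\label{eq:adm}
\int_{[0,1)}(1-s)^{q/2}\dd|\mu|(s)<\infty.
\end{align}
This map and its inverse preserve positivity, total variation, and absolute continuity.

\subsection{The kernel of $P_{n,q}^W$}

Let $R_{k,q}$ be the $k$-th Gegenbauer polynomial of order $\lambda$ (Chebyshev if $q=1$), scaled so that $R_{k,q}(1)=1$. Let $d_{k,q}$ be the dimension of the spherical harmonics of degree $k$ on $\Omega_q$, so that $d_{0,q}=1$ and $d_{k,q}\asymp k^{q-1}$ for $k\geq1$. Set $\Lambda_k:=k(k+q-1)$.

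A continuous function $\psi$ on $[0,\pi]$ is a \emph{centred kernel} if $\int_{-1}^1\psi(\cos^{-1}z)\dd F_q(z)=0$. It generates the statistic
\[
T_\psi:=\frac1n\sum_{i,j=1}^n\psi(\theta_{ij}),\qquad\theta_{ij}:=\cos^{-1}(\bX_i'\bX_j).
\]
Taking $n=1,2$ shows that $T_\psi$ determines $\psi$.

\begin{proposition}[Two forms of the kernel]\label{prop:kernel}
If $W$ is admissible, then $P_{n,q}^W=T_{\psi^W}$ for the centred kernel $\psi^W(\theta):=\sum_{k\geq1}a_k^Wd_{k,q}R_{k,q}(\cos\theta)$, where
\begin{align}\label{eq:ak}
a_k^W:=\int_{-1}^1a_k(x)\dd W(F_q(x)),\qquad a_k(x):=\frac{c_q^2}{q^2}(1-x^2)^qR_{k-1,q+2}(x)^2,
\end{align}
and $\sum_kd_{k,q}|a_k^W|\leq\|W\|$. Moreover, $\psi=\psi^W$ is absolutely continuous on $[0,\pi]$ and, with $\mu=\mu_W$,
\begin{align}\label{eq:der}
-2\pi\psi'(\theta)=\int_{[0,1)}\big(1-s\sec^2(\theta/2)\big)_+^{\lambda}\,\mu(\mathrm{d}s)\quad\text{for almost every }\theta\in(0,\pi).
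\end{align}
\end{proposition}

\begin{remark}
Formula \eqref{eq:ak} is Theorem 3 and Corollary 2 of GNC20 in a different normalization. Formula \eqref{eq:der} is a spherical analogue of the identity of \citet{Plackett} for normal orthant probabilities. For a single cap and $q=3,5,7,9$, the kernel was computed in closed form by \citet{BzC}.
\end{remark}

\section{Characterization within the Sobolev class}\label{sec:main}

\subsection{Exact relation between the classes}\label{sec:exact}

The Sobolev class $\Sc$ consists of the statistics $S_{n,q}(\{v_k\}):=T_\psi$ with
\begin{align}\label{eq:sob}
\psi(\theta)=\sum_{k=1}^\infty v_k^2d_{k,q}R_{k,q}(\cos\theta),\qquad\sum_{k=1}^\infty v_k^2d_{k,q}<\infty.
\end{align}
Those with at most $\ell$ non-null coefficients form the subclass $\Sc_\ell$.

The right-hand side of \eqref{eq:der} is a transform of the type studied by \citet{Williamson}, which suggests how to invert it. For an absolutely continuous $\psi$, define
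\[
H_\psi(y):=-2\pi y^{\lambda}\psi'\big(2\cos^{-1}\sqrt y\big)\quad(0<y<1),\qquad M_\psi:=\frac{1}{\Gamma(\alpha)}D^{\alpha}H_\psi.
\]
Here the integrable function $H_\psi$ is extended by zero to $y\leq0$, and $D^\alpha$ is the Riemann--Liouville derivative of distributions on $(-\infty,1)$, recalled in Appendix \ref{app:req}. For odd $q$ it is the usual distributional derivative of order $(q+1)/2$. To work directly with the coefficients in \eqref{eq:sob}, we also define, with $(a)_j$ the rising factorial,
\begin{align}\label{eq:mj}
m_j:=\sum_{i=0}^jg_{j,i}\,v_{i+1}^2,\qquad
g_{j,i}:=\frac{(q+1)_j\,(q/2+1)_j}{(\alpha)_j}\,\frac{(-j)_i\,d_{i,q+2}}{(q+2)_{i+j}},\qquad j\geq0.
\end{align}

\begin{theorem}[Exact relations between the classes]\label{th:exact}
Let $q\geq1$ and let $\psi$ be a centred kernel, for instance that of a Sobolev statistic.
\begin{enumerate}[label=\textit{\roman*}.,ref=\textit{\roman*}]
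\item\label{e1} For a positive $\sigma$-finite $W$, $P_{n,q}^W\in\Sc$ if and only if $\|W\|<\infty$.
\item\label{e2} $T_\psi\in\Pc_{\sigma\pm}$ if and only if $\psi$ is absolutely continuous and $M_\psi$ is a signed Radon measure satisfying \eqref{eq:adm}. The weight is then unique and is given by $\mu_W=M_\psi$. In particular, $T_\psi\in\Pc_+$ (respectively, $T_\psi\in\Pc_\pm$) if and only if $\psi$ is absolutely continuous and $M_\psi$ is a probability (respectively, an integrable function).
\item\label{e3} $T_\psi\in\Pc_{\sigma+}$ if and only if $\psi$ is absolutely continuous and $M_\psi\geq0$.
\item\label{e4} A Sobolev statistic $S_{n,q}(\{v_k\})$ belongs to $\Pc_{\sigma+}$ if and only if
\begin{align}\label{eq:cm}
\sum_{l=0}^i(-1)^l\binom il m_{j+l}\geq0\quad\text{for all }i,j\geq0.
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
By \ref{e1} and the limit theorem of \citet{Gine} (Theorem 1 in GNC20), every positive admissible weight has the null limit $\sum_ka_k^WY_k$, with independent $Y_k\sim\chi^2_{d_{k,q}}$. If instead $W$ is positive and finite on compact subsets of $(0,1)$, and $\|W\|=\infty$, the proof shows that $P_{n,q}^W=\infty$ for every sample.
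\end{remark}

\begin{remark}
Each inequality in \eqref{eq:cm} involves finitely many coefficients. For example, $m_1=v_1^2-v_2^2\geq0$ excludes the Bingham statistic. It follows that $\Pc_{\sigma+}\cap\Sc$ is closed in $\Sc$ under convergence of each coefficient.
\end{remark}

\subsection{The optimal condition on the coefficients}\label{sec:coef}

The criterion in Theorem \ref{th:exact}\ref{e2} involves $(q+1)/2$ derivatives of the kernel, and it is not apparent from it which sequences $\{v_k\}$ qualify. We therefore construct the weight one coefficient at a time.

For $t\in J:=(-\pi/2,\pi/2)$, let $U(t):=F_q(\sin t)$ and $p(t):=U'(t)=c_q\cos^{q-1}t$. For $k\geq1$, let $f_{k,0}$ and $f_{k,1}$ be the solutions on $J$ of
\begin{align}\label{eq:ode}
f''+\Big(N_k^2-\frac{q^2-1}{4\cos^2t}\Big)f=0,\qquad N_k:=k+\lambda,
\end{align}
with $(f(0),f'(0))$ equal to $(1,0)$ and $(0,1)$, respectively. Define
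\[
h_k:=2(-1)^{k-1}(f_{k,0}f_{k,1})',\qquad\beta_k:=\Lambda_kd_{k,q}v_k^2\asymp k^{q+1}v_k^2.
\]

\begin{theorem}[Optimal coefficient condition]\label{th:coef}
Let $q\geq1$ and $S=S_{n,q}(\{v_k\})\in\Sc$.
\begin{enumerate}[label=\textit{\roman*}.,ref=\textit{\roman*}]
\item\label{c1} $S$ has an admissible weight with a density $w$ such that
\begin{align}\label{eq:L2}
\int_0^1w(u)^2\{u(1-u)\}^{3-3/q}\dd u<\infty
\end{align}
if and only if $\sum_k(\beta_k-b)^2<\infty$ for some $b\in\mathbb{R}$. In that case, with convergence in $L^2(J)$,
\begin{align}\label{eq:series}
p(t)^2\,w(U(t))=b+\sum_{k=1}^\infty(\beta_k-b)h_k(t).
\end{align}
In particular, $\sum_k\beta_k^2<\infty$ implies $S\in\Pc_{\sigma\pm}$, and $\Sc_\ell\subset\Pc_{\sigma\pm}$ for all $\ell\geq1$.
\item\label{c2} If $\sum_k\beta_k^2=\infty$ and $\xi_1,\xi_2,\ldots$ are independent Bernoulli$(1/2)$ variables, then $S_{n,q}(\{\xi_kv_k\})\notin\Pc_{\sigma\pm}$ almost surely.
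\item\label{c3} If $q\geq2$, $S\neq0$, and $\beta_k\to0$, then no finite signed measure generates $S$. In particular, $\Sc_\ell\cap\Pc_\pm=\{0\}$ for all $q\geq2$ and $\ell\geq1$.
\end{enumerate}
\end{theorem}

\begin{remark}
By \ref{c1} and \ref{c2}, all the Sobolev statistics with coefficients $|\tilde v_k|\leq|v_k|$ lie in $\Pc_{\sigma\pm}$ if and only if $\sum_kk^{2q+2}v_k^4<\infty$. Thus $v_k^2=O(k^{-q-3/2-\varepsilon})$ is sufficient for every $\varepsilon>0$ but not for $\varepsilon=0$. In particular, $\Sc\not\subset\Pc_{\sigma\pm}$ in every dimension.
\end{remark}

\begin{remark}
For $q=1$, $h_k(t)=2(-1)^{k-1}\cos(2kt)$ and \eqref{eq:L2} implies $S\in\Pc_\pm$. So \ref{c1} extends the inclusion $\Sc_\ell\subset\Pc_\pm$ and the cosine weights in Corollary 3 of GNC20. For $q\geq2$, \ref{c3} contradicts that inclusion. Its proof in GNC20 relies on a solvability criterion for integral equations of the first kind, whose summability hypothesis is assumed there but not verified.
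\end{remark}

\begin{remark}
The duality behind \eqref{eq:series}, between squared eigenfunctions and derivatives of products of solutions, is borrowed from inverse spectral theory; see \citet{PT} and, for a singular potential, \citet{Serier}. Statement \ref{c2} is modelled on the classical theorem on trigonometric series with random signs \citep[Chapter V, Section 8]{Zygmund}.
\end{remark}

A consequence is that second-order smoothness at a single point suffices, whatever the dimension. This covers the finite Sobolev statistics and also omnibus ones, such as the Poisson and smooth maximum statistics of \citet{FG}.

\begin{corollary}[Smooth kernels]\label{cor:smooth}
Let $S\in\Sc$ be non-null, with $\psi(0)-\psi(\theta)=O(\theta^2)$ as $\theta\to0$. Then $\sum_k\beta_k<\infty$ and $S\in\Pc_{\sigma\pm}$. Its weight has a continuous density $w$, and
\[
w(u)\sim-\frac2q\Big(\sum_{k=1}^\infty\beta_k\Big)c_q^{-2/q}(qu)^{2/q-2}\quad\text{as }u\to0.
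\]
\end{corollary}

\begin{remark}
On $\Omega_2$ we have $p^2=U(1-U)$, so $\beta_k\equiv1$ in \eqref{eq:series} returns the Anderson--Darling weight, in agreement with Proposition 9 of GNC20. For the Rayleigh statistic on $\Omega_2$, $v_k=\delta_{k1}$, $\beta_1=6$, $f_{1,0}(t)=\cos^{3/2}t$, and $f_{1,1}(t)=f_{1,0}(t)\int_0^t\sec^3s\dd s$. Therefore
\[
w(u)=\frac{6\{2-3x^2-3x(1-x^2)\tanh^{-1}x\}}{u(1-u)},\qquad x=2u-1.
\]
\end{remark}

\subsection{Recovering the weights of known tests}\label{sec:examples}

The next result inverts two families of kernels. The first consists of the powers of the chordal distance and ends, at $\tau=2$, with a multiple of the Rayleigh kernel. The second contains the kernels of the Ajne and Gin\'e tests.

\begin{corollary}[Chordal and Gin\'e-type tests]\label{cor:ex}
Let $q\geq1$. Once centred, the following kernels generate statistics in $\Pc_{\sigma\pm}$.
\begin{enumerate}[label=\textit{\roman*}.]
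\item For $-\sin^\tau(\theta/2)$, $0<\tau\leq2$, the weight is
\[
\mathrm{d}W(F_q(x))=\frac{\tau q}{2c_q}\,{}_2F_1\Big(\frac{1-\tau}2,\frac q2+1;\frac12;x^2\Big)\dd x.
\]
It is positive if and only if $\tau\leq1$.
\item For $-a\theta-b\sin\theta$, $a,b\geq0$, the weight is
\[
\mathrm{d}W(F_q(x))=2\pi\big\{(a-b)\,\delta_0(\mathrm{d}x)+(q+1)b|x|\dd x\big\}.
\]
It is positive if and only if $a\geq b$.
\end{enumerate}
\end{corollary}

\begin{remark}
The case $\tau=1$ is the invariance principle of \citet{Stolarsky}. Gin\'e's omnibus statistic on $\Omega_2$ has kernel $3/2-(2/\pi)(\theta+\sin\theta)$, so it is the projected-ecdf statistic with $w(u)=24|2u-1|$.
\end{remark}

In both families, positivity does not depend on $q$. The kernels that have a positive weight in all dimensions admit a simple description, the spherical counterpart of the one in \citet{Gneiting}. Let $\Psi_q$ be the set of functions that differ by a constant from $\psi^W$ for some positive admissible $W$ in dimension $q$.

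\begin{corollary}[Positive weights in all dimensions]\label{cor:dim}
We have $\Psi_{q+1}\subset\Psi_q$ for all $q\geq1$. A continuous $\psi$ on $[0,\pi]$ belongs to every $\Psi_q$ if and only if it is differentiable on $(0,\pi)$ and $-\psi'(\theta)$ is a completely monotone function of $\sec^2(\theta/2)\in(1,\infty)$.
\end{corollary}

\section{Closing remarks}\label{sec:closing}

Not every Sobolev statistic is a projected-ecdf statistic, even with the most general signed weights, and Theorem \ref{th:exact} identifies those that are. Positive weights impose the shape constraints \eqref{eq:cm}. Signed weights reach every Sobolev statistic with $\{k^{q+1}v_k^2\}\in\ell^2$, and this is the weakest size condition with that property.

We have not treated kernels that are unbounded at $\theta=0$. These require removing the diagonal terms of $T_\psi$ and would correspond to weights with $\|W\|=\infty$. Another natural problem is the extension to projective spaces, where Jacobi polynomials replace the Gegenbauer ones and the symmetry of \eqref{eq:ode} is lost.

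\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section \ref{sec:weights}}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
For $\bx,\by\in\Omega_q$ at angle $\theta$, let $A(\theta,x):=\nu_q\{\bga:\bga'\bx\leq x,\ \bga'\by\leq x\}$ and $K(\theta,x):=A(\theta,x)-F_q(x)^2$. Expanding the square in \eqref{eq:P} gives $\Delta_n(x)=n^{-1}\sum_{i,j}K(\theta_{ij},x)$.

In $L^2(\nu_q)$ we have $1_{\{\bga'\bx\leq x\}}-F_q(x)=\sum_{k\geq1}e_k(x)d_{k,q}R_{k,q}(\bga'\bx)$, where, by \eqref{eq:geg},
\[
e_k(x)=\int_{-1}^xR_{k,q}\dd F_q=-\frac{c_q}q(1-x^2)^{q/2}R_{k-1,q+2}(x).
\]
Since $e_k^2=a_k$, identity \eqref{eq:FH} yields
\begin{align}\label{eq:K}
K(\theta,x)=\sum_{k=1}^\infty a_k(x)d_{k,q}R_{k,q}(\cos\theta),\qquad\sum_{k=1}^\infty a_k(x)d_{k,q}=F_q(x)(1-F_q(x)).
\end{align}
The first assertion follows from \eqref{eq:K} and Fubini's theorem.

For the second, let $x\leq0$ and project $\bga\sim\nu_q$ on a plane containing $\bx$ and $\by$. The projection has a uniform angle, independent of its length $\varrho$, and $\mathbb{P}(\varrho^2>s)=(1-s)_+^\lambda$ for $s\geq0$. Indeed, $\varrho^2\sim\mathrm{Beta}(1,\lambda)$ if $q\geq2$, and $\varrho=1$ if $q=1$. Given $\varrho>|x|$, the two events in $A(\theta,x)$ are arcs of length $2\cos^{-1}(|x|/\varrho)\leq\pi$ whose centres are $\theta$ apart. They overlap in a length
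\[
\big(2\cos^{-1}(|x|/\varrho)-\theta\big)_+=\int_\theta^\pi1_{\{\varrho\cos(\phi/2)>|x|\}}\dd\phi.
\]
The integral also gives the correct value, zero, when $\varrho\leq|x|$. Take expectations, and use that $A(\pi,x)=0$ for $x\leq0$ and that $K$ is even in $x$ by \eqref{eq:K}. We obtain, for all $x\in(-1,1)$,
\begin{align}\label{eq:cap}
K(\theta,x)-K(\pi,x)=\frac1{2\pi}\int_\theta^\pi\big(1-x^2\sec^2(\phi/2)\big)_+^\lambda\dd\phi.
\end{align}
At $\theta=0$ both sides equal $\min(u,1-u)\leq2u(1-u)$, with $u=F_q(x)$. So Fubini's theorem applies when \eqref{eq:cap} is integrated against an admissible weight. This proves the absolute continuity of $\psi^W$ and \eqref{eq:der}.
\end{proof}

\subsection{Proofs of Section \ref{sec:exact}}

\begin{proof}[Proof of Theorem \ref{th:exact}]
\textit{Proof of \ref{e1}.} If $\|W\|<\infty$, Proposition \ref{prop:kernel} gives \eqref{eq:sob} with $v_k^2=a_k^W\geq0$. Otherwise $P_{1,q}^W=\|W\|=\infty$, while Sobolev statistics are finite. Note also that $A\geq0$ and $A(0,x)=u:=F_q(x)$ give $\Delta_n(x)\geq u-nu^2\geq u/2$ for $u\leq1/(2n)$. Hence $P_{n,q}^W=\infty$ for every sample if $W$ is locally finite and $\|W\|=\infty$.

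\textit{Proof of \ref{e2}.} Let $\psi$ be absolutely continuous and let $\mu$ be a signed Radon measure on $[0,1)$. After multiplication by $y^\lambda$, with $y=\cos^2(\theta/2)$, equation \eqref{eq:der} reads
\[
H_\psi(y)=\int(y-s)_+^\lambda\,\mu(\mathrm{d}s)=\Gamma(\alpha)(I^\alpha\mu)(y)\quad\text{for almost every }y<1.
\]
Since $D^\alpha$ is the inverse of $I^\alpha$,
\begin{align}\label{eq:equiv}
\text{\eqref{eq:der} holds}\quad\Longleftrightarrow\quad M_\psi=\mu.
\end{align}
If $T_\psi=P_{n,q}^W$ with $W$ admissible, then $\psi=\psi^W$. By Proposition \ref{prop:kernel} and \eqref{eq:equiv}, $\psi$ is absolutely continuous and $M_\psi=\mu_W$. This proves necessity and uniqueness. Conversely, if $M_\psi$ satisfies \eqref{eq:adm}, take the admissible $W$ with $\mu_W=M_\psi$. Then $\psi$ and $\psi^W$ are absolutely continuous with the same derivative. Both are centred, so they coincide. The statements on $\Pc_+$ and $\Pc_\pm$ follow from the properties of $W\mapsto\mu_W$.

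\textit{Proof of \ref{e3}.} If $T_\psi=P_{n,q}^W$ with $W$ positive, then $\|W\|=P_{1,q}^W=\psi(0)<\infty$, and \ref{e2} applies. Conversely, a non-negative distribution $M_\psi$ is a Radon measure, so it equals $\mu_W$ for a positive, symmetric, locally finite $W$. By \eqref{eq:equiv}, \eqref{eq:cap}, and Tonelli's theorem,
\[
\|W\|\leq\int_0^1\min(u,1-u)\dd W(u)=\psi(0)-\psi(\pi)<\infty.
\]
Thus $W$ is admissible and $T_\psi=P_{n,q}^W$ by \ref{e2}.

\textit{Proof of \ref{e4}.} Let $Q_i$ be the polynomials in Lemma \ref{lem:poly}. Given a positive weight $W$, let $\kappa$ be the image of $(c_q/q)^2(1-s)^q\mu_W(\mathrm{d}s)$ under $s\mapsto1-s$. It is a measure on $(0,1]$, and \eqref{eq:ak} says that $a_{i+1}^W=\int Q_i\dd\kappa$. If $S_{n,q}(\{v_k\})=P_{n,q}^W$, then $W$ is admissible and $v_k^2=a_k^W$. Lemma \ref{lem:poly} then gives $m_j=\int y^j\,\kappa(\mathrm{d}y)$, which implies \eqref{eq:cm}.

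Conversely, assume \eqref{eq:cm}. By Hausdorff's theorem, $\{m_j\}$ is the moment sequence of a finite positive measure $\kappa$ on $[0,1]$. The system \eqref{eq:mj} is triangular with $g_{j,j}\neq0$, so Lemma \ref{lem:poly} forces $v_{i+1}^2=\int Q_i\dd\kappa$ for all $i\geq0$. As $Q_i\geq0$ on $[0,1]$ and $Q_i(0)=1$, we get $\kappa(\{0\})\leq v_{i+1}^2\to0$. Therefore $\kappa$ arises as above from a positive, symmetric, $\sigma$-finite $W$ with $a_k^W=v_k^2$. By \eqref{eq:K} and Tonelli's theorem, $\|W\|=\sum_kd_{k,q}v_k^2<\infty$. Proposition \ref{prop:kernel} now gives $P_{n,q}^W=S_{n,q}(\{v_k\})$.
\end{proof}

\subsection{Proofs of Section \ref{sec:coef}}

Here and in Appendix \ref{app:aux} we write $r:=\pi/2-|t|$, $\sigma_k:=(-1)^{k-1}$, and
\[
\varphi_k(t):=q^{-1}(c_q\Lambda_kd_{k,q})^{1/2}\cos^\alpha(t)\,R_{k-1,q+2}(\sin t),\qquad t\in J.
\]
By \eqref{eq:geg}, an integration by parts, and \eqref{eq:FH},
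\[
\int_J\varphi_k^2\dd t=\frac{c_qd_{k,q}}{\Lambda_k}\int_{-1}^1(1-x^2)^{q/2}R_{k,q}'(x)^2\dd x=d_{k,q}\int_{-1}^1R_{k,q}^2\dd F_q=1.
\]
Also, $\Lambda_kd_{k,q}a_k(\sin t)=p(t)\varphi_k(t)^2$ by \eqref{eq:ak}.

For an even $\rho\in L^2(J)$, let $W_\rho$ be the weight whose density $w$ is given by $w(U(t))=\rho(t)/p(t)^2$. Since $U(1-U)\asymp r^q$ and $p\asymp r^{q-1}$, the integral in \eqref{eq:L2} is comparable to $\int_J\rho^2\dd t$. So the weights $W_\rho$ are exactly those that satisfy \eqref{eq:L2}. With $\omega:=U(1-U)/p\asymp r$, the substitution $u=U(t)$ gives
\begin{align}\label{eq:Wrho}
\|W_\rho\|=\int_J|\rho|\,\omega\dd t\leq C\|\rho\|_{L^2(J)},\qquad\Lambda_kd_{k,q}\,a_k^{W_\rho}=\int_J\varphi_k^2\,\rho\dd t.
\end{align}

\begin{proof}[Proof of \ref{c1} in Theorem \ref{th:coef}]
Suppose that $\sum_k(\beta_k-b)^2<\infty$. By Lemma \ref{lem:bessel}, the right-hand side of \eqref{eq:series} converges in $L^2(J)$ to an even function $\rho$. By Lemma \ref{lem:bio}, $\int_J\varphi_j^2\rho\dd t=b+(\beta_j-b)=\beta_j$. Hence, by \eqref{eq:Wrho}, $W_\rho$ is admissible and $a_j^{W_\rho}=v_j^2$ for all $j$. That is, $S=P_{n,q}^{W_\rho}$.

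Conversely, let $S=P_{n,q}^{W_\rho}$ and set $b:=\pi^{-1}\int_J\rho\dd t$. Then $\beta_k-b=\int_J(\varphi_k^2-1/\pi)\rho\dd t$. For any finitely supported $\{x_k\}$, Lemma \ref{lem:bessel} gives
\[
\Big|\sum_kx_k(\beta_k-b)\Big|\leq C\|\rho\|_{L^2(J)}\Big(\sum_kx_k^2\Big)^{1/2}.
\]
So $\{\beta_k-b\}\in\ell^2$, and \eqref{eq:series} holds by the first part and the uniqueness in Theorem \ref{th:exact}\ref{e2}.
\end{proof}

\begin{proof}[Proof of \ref{c2} in Theorem \ref{th:coef}]
\textit{Step 1: a zero--one law.} For $L\in\mathbb{N}$, let $E_L$ be the set of $\xi\in\{0,1\}^{\mathbb{N}}$ for which some $W$ with $\|W\|\leq L$ has $a_k^W=\xi_kv_k^2$ for all $k$. The functions $u\mapsto a_k(F_q^{-1}(u))/(u(1-u))$ are continuous on $(0,1)$ and tend to zero at both endpoints. The symmetric signed measures on $(0,1)$ with total variation at most $L$ form a weak-$*$ sequentially compact set. Applying this to the measures $u(1-u)W(\mathrm{d}u)$ shows that $E_L$ is closed.

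The event $E:=\{S_{n,q}(\{\xi_kv_k\})\in\Pc_{\sigma\pm}\}=\bigcup_LE_L$ is therefore Borel. By \eqref{eq:Wrho} and Lemma \ref{lem:bio}, adding $\pm\beta_kW_{h_k}$ to a weight changes its $k$-th coefficient by $\pm v_k^2$ and leaves the others fixed. So $E$ is a tail event, and $\mathbb{P}(E)\in\{0,1\}$.

\textit{Step 2: random finite sums.} Let $\zeta_k:=2\xi_k-1$, $\rho_m:=\sum_{k\leq m}\zeta_k\beta_kh_k$, and $B_m:=(\sum_{k\leq m}\beta_k^2)^{1/2}$. By \eqref{eq:Wrho} and Lemma \ref{lem:bessel}, $\|W_{\rho_m}\|\leq C_1B_m$ for all choices of signs, with $C_1$ depending only on $q$.

Each $\int_J|h_k|\omega\dd t$ is positive by Lemma \ref{lem:bio}. By \eqref{eq:hest} and the Riemann--Lebesgue lemma,
\[
\int_J|h_k|\,\omega\dd t\geq2\int_J\cos^2(2N_kt)\,\omega\dd t-o(1)\longrightarrow\int_J\omega\dd t>0.
\]
Hence these integrals are bounded away from zero. Khintchine's and Minkowski's inequalities now give a constant $C_2>0$, depending only on $q$, such that
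\[
\E\|W_{\rho_m}\|\geq\frac1{\sqrt3}\int_J\Big(\sum_{k\leq m}\beta_k^2h_k^2\Big)^{1/2}\omega\dd t\geq\frac1{\sqrt3}\Big\{\sum_{k\leq m}\beta_k^2\Big(\int_J|h_k|\,\omega\dd t\Big)^2\Big\}^{1/2}\geq C_2B_m.
\]

\textit{Step 3: conclusion.} Suppose that $\mathbb{P}(E)=1$. Put $\delta:=C_2/(4C_1)$ and choose $L$ with $\mathbb{P}(E_L)\geq1-\delta$. Let $\xi^{(m)}$ be $\xi$ with its first $m$ coordinates flipped. It has the same law as $\xi$, so both lie in $E_L$ with probability at least $1-2\delta$. On that event, the difference of the two weights has coefficients $\zeta_kv_k^21_{\{k\leq m\}}$. By uniqueness it equals $W_{\rho_m}$, whence $\|W_{\rho_m}\|\leq2L$. Step 2 then gives
\[
C_2B_m\leq2L+2\delta C_1B_m=2L+C_2B_m/2
\]
for every $m$. This contradicts $B_m\to\infty$. Therefore $\mathbb{P}(E)=0$.
\end{proof}

\begin{proof}[Proof of \ref{c3} in Theorem \ref{th:coef}]
We first record two facts valid for all $q\geq1$. By \eqref{eq:geg}, $0\leq1-R_{k,q}(\cos\theta)\leq\min\{2,\Lambda_k\theta^2/(2q)\}$, and $1-R_{k,q}(\cos\theta)\sim\Lambda_k\theta^2/(2q)$ as $\theta\to0$. These relations and Fatou's lemma give
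\begin{align}\label{eq:origin}
0\leq\psi(0)-\psi(\theta)\leq C\sum_{k=1}^\infty\beta_k\min(k^{-2},\theta^2),\qquad
\liminf_{\theta\to0}\frac{\psi(0)-\psi(\theta)}{\theta^2}\geq\frac1{2q}\sum_{k=1}^\infty\beta_k.
\end{align}
Since $\sum_k\min(k^{-2},\theta^2)=O(\theta)$ and $\beta_k\to0$, the first bound shows that $\psi(0)-\psi(\theta)=o(\theta)$.

Suppose that $S=P_{n,q}^W$ with $W$ finite, and let $\eta(z):=\int(1-sz)_+^\lambda\,\mu_W(\mathrm{d}s)$ for $z\geq1$. As $q\geq2$, we have $\lambda\geq1/2$, so $y\mapsto y_+^\lambda$ is H\"older continuous of order $1/2$ on $(-\infty,1]$. The quotients
\[
\frac{(1-sz)_+^\lambda-(1-s)^\lambda}{(z-1)^{1/2}},\qquad s\in[0,1),\ z>1,
\]
are thus uniformly bounded, and they tend to zero as $z\downarrow1$ for each $s<1$. Because $\mu_W$ is finite, dominated convergence gives $\eta(z)=\eta(1)+o((z-1)^{1/2})$. For $z=\sec^2(\theta/2)$ we have $(z-1)^{1/2}=\tan(\theta/2)$, so integrating \eqref{eq:der} yields
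\[
\psi(0)-\psi(\theta)=\frac{\eta(1)}{2\pi}\,\theta+o(\theta^2).
\]
The left-hand side is $o(\theta)$, so $\eta(1)=0$ and it is in fact $o(\theta^2)$. The second bound in \eqref{eq:origin} then forces $\beta_k=0$ for all $k$, contrary to $S\neq0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
By \eqref{eq:origin}, $\sum_k\beta_k<\infty$, so Theorem \ref{th:coef}\ref{c1} applies with $b=0$. By Lemma \ref{lem:est}, the $h_k$ are uniformly bounded and each tends to $-2/q$ as $r\to0$. Hence \eqref{eq:series} converges uniformly to a continuous function with limit $-(2/q)\sum_k\beta_k$ at the endpoints. Finally, as $t\to-\pi/2$, $p(t)\sim c_qr^{q-1}$ and $u=U(t)\sim c_qr^q/q$. Therefore $p(t)^2\sim c_q^{2/q}(qu)^{2-2/q}$.
\end{proof}

\subsection{Proofs of Section \ref{sec:examples}}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
We apply Theorem \ref{th:exact}\ref{e2}, noting that $\mathrm{d}W(F_q(x))=g(x^2)\dd x$ corresponds to $\mu_W(\mathrm{d}y)=y^{-1/2}g(y)\dd y$.

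For the first kernel,
\[
H_\psi(y)=\pi\tau y^{q/2}(1-y)^{(\tau-1)/2}=\pi\tau\sum_{j=0}^\infty\frac{((1-\tau)/2)_j}{j!}\,y^{j+q/2}.
\]
Since $I^\alpha y^{j-1/2}=\Gamma(j+1/2)\,y^{j+q/2}/\Gamma(j+q/2+1)$, termwise integration on compact subsets of $[0,1)$ verifies that
\[
M_\psi(y)=\frac{\tau q}{2c_q}\,y^{-1/2}\,{}_2F_1\Big(\frac{1-\tau}2,\frac q2+1;\frac12;y\Big).
\]
The $j$-th Taylor coefficient of the hypergeometric function is $O(j^{(q-\tau)/2})$, and $\int_0^1y^{j-1/2}(1-y)^{q/2}\dd y=O(j^{-q/2-1})$. Thus \eqref{eq:adm} holds. If $\tau\leq1$, all the coefficients are non-negative. If $1<\tau\leq2$, those with $j\geq1$ are negative and of exact order $j^{(q-\tau)/2}\geq j^{-1/2}$, so $M_\psi(y)\to-\infty$ as $y\to1$.

For the second kernel, $-\psi'(\theta)=a-b+2b\cos^2(\theta/2)$. Hence $H_\psi(y)=2\pi\{(a-b)y^\lambda+2by^\alpha\}$, which equals $\Gamma(\alpha)I^\alpha\mu$ for $\mu=2\pi\{(a-b)\delta_0+(q+1)b\dd y\}$.
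\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dim}]
Write $\eta(z):=-2\pi\psi'(\theta)$ for $z=\sec^2(\theta/2)>1$. By Theorem \ref{th:exact}\ref{e3} and \eqref{eq:equiv}, $\psi\in\Psi_q$ if and only if $\psi$ is absolutely continuous and
\begin{align}\label{eq:eta}
\eta(z)=\int(1-sz)_+^\lambda\,\mu(\mathrm{d}s)\quad\text{for almost every }z>1
\end{align}
for a positive Radon measure $\mu$ on $[0,1)$. Any positive measure on $[0,\infty)$ may be allowed here. Indeed, mass on $[1,\infty)$ does not contribute, and the finiteness of $\eta$ makes $\mu$ finite on compact subsets of $[0,1)$.

Let $Y_1\sim\mathrm{Beta}(\lambda+1,1/2)$ and $Y_2\sim\mathrm{Gamma}(\lambda+1,1)$. Direct integration gives, for $y\geq0$,
\[
(1-y)_+^{\lambda+1/2}=\E(1-y/Y_1)_+^\lambda,\qquad e^{-y}=\E(1-y/Y_2)_+^\lambda.
\]
The first identity turns \eqref{eq:eta} in dimension $q+1$ into \eqref{eq:eta} in dimension $q$, so $\Psi_{q+1}\subset\Psi_q$.

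If $\eta$ is completely monotone, then $\psi$ is monotone, continuous on $[0,\pi]$, and smooth on $(0,\pi)$, hence absolutely continuous. By Bernstein's theorem, $\eta$ is a positive mixture of the functions $e^{-sz}$, $s\geq0$. The second identity then gives \eqref{eq:eta} for every $q$. Conversely, let $\psi$ belong to every $\Psi_q$. Given $j\geq0$, choose $q$ with $\lambda>j$. The integral in \eqref{eq:eta} is then $j$ times continuously differentiable on $(1,\infty)$, and differentiation under the integral sign gives $(-1)^j\eta^{(j)}\geq0$.
\end{proof}

\section{Required classical results}\label{app:req}

\textit{Gegenbauer polynomials} \citep{DX,Szego}. The $R_{k,q}$, $k\geq0$, form an orthogonal basis of $L^2(\mathrm{d}F_q)$. Each has the parity of $k$ and is bounded by one in absolute value on $[-1,1]$. For $k\geq1$,
\begin{align}\label{eq:geg}
R_{k,q}'=\frac{\Lambda_k}qR_{k-1,q+2},\qquad\big((1-x^2)^{q/2}R_{k,q}'\big)'=-\Lambda_k(1-x^2)^{q/2-1}R_{k,q}.
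\end{align}
For $\bx,\by\in\Omega_q$ and $j,k\geq0$,
\begin{align}\label{eq:FH}
\int_{\Omega_q}R_{j,q}(\bga'\bx)R_{k,q}(\bga'\by)\,\nu_q(\mathrm{d}\bga)=\frac{\delta_{jk}}{d_{k,q}}R_{k,q}(\bx'\by).
\end{align}
Gegenbauer's product formula, at two equal arguments, states that
\begin{align}\label{eq:prod}
R_{i,q+2}(x)^2=\int_{-1}^1R_{i,q+2}\big(x^2+(1-x^2)z\big)\dd F_{q+1}(z).
\end{align}
The function $\cos^\alpha(t)R_{k-1,q+2}(\sin t)$ solves \eqref{eq:ode} \citep[Section 4.7]{Szego}.

\medskip
\textit{Fractional integrals} \citep[Chapter I, Section 5.5]{GS}. Consider the distributions on $(-\infty,1)$ supported in $[0,1)$. For $a>0$, let $I^a$ be convolution with $y_+^{a-1}/\Gamma(a)$. Then $I^aI^b=I^{a+b}$, these operators commute with the derivative $D$, and $I^1$ is the inverse of $D$. Consequently $I^\alpha$ is a bijection. Its inverse $D^\alpha$ equals $D^{(q+1)/2}$ for odd $q$ and $D^{q/2+1}I^{1/2}$ for even $q$.

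\medskip
\textit{Complete monotonicity} \citep[Chapters III and IV]{Widder}. By Hausdorff's theorem, \eqref{eq:cm} holds if and only if $\{m_j\}$ is the moment sequence of a finite positive measure on $[0,1]$. By Bernstein's theorem, a smooth $\eta$ with $(-1)^j\eta^{(j)}\geq0$ on $(1,\infty)$ for all $j\geq0$ is the Laplace transform of a positive measure on $[0,\infty)$.

\medskip
\textit{Khintchine's inequality} \citep[Chapter V, Section 8]{Zygmund}. For independent symmetric signs $\zeta_k$ and real $x_k$, $\E|\sum_{k\leq m}\zeta_kx_k|\geq3^{-1/2}(\sum_{k\leq m}x_k^2)^{1/2}$. This constant follows from H\"older's inequality and the fourth moment.

\section{Auxiliary results}\label{app:aux}

\begin{lemma}\label{lem:poly}
Define the polynomials $Q_i$ by $Q_i(1-x^2)=R_{i,q+2}(x)^2$. Then $y^j=\sum_{i=0}^jg_{j,i}Q_i(y)$ for all $j\geq0$.
\end{lemma}

\begin{proof}
Let $a:=q/2+1$. If $Z\sim F_{q+2}$, then $Y:=(1-Z)/2\sim\mathrm{Beta}(a,a)$. Rodrigues' formula reads
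\[
R_{i,q+2}(1-2y)=\frac{\{y(1-y)\}^{1-a}}{(a)_i}\frac{\mathrm{d}^i}{\mathrm{d}y^i}\{y(1-y)\}^{a-1+i}.
\]
Integrating by parts $i$ times gives $\E[Y^jR_{i,q+2}(Z)]=(-j)_i(a)_j/(2a)_{i+j}$. Hence
\[
\Big(\frac{1-z}2\Big)^j=\sum_{i=0}^jd_{i,q+2}\frac{(-j)_i(q/2+1)_j}{(q+2)_{i+j}}R_{i,q+2}(z).
\]
Replace $z$ by $x^2+(1-x^2)z$ and integrate against $F_{q+1}$, under which $(1-z)/2$ is $\mathrm{Beta}(\alpha,\alpha)$. The left-hand side becomes $(1-x^2)^j(\alpha)_j/(q+1)_j$. By \eqref{eq:prod}, each $R_{i,q+2}$ on the right becomes $Q_i(1-x^2)$.
\end{proof}

For the remaining lemmas, write $[f,g]:=fg'-f'g$ and $G_k:=\sigma_kf_{k,0}f_{k,1}$, so that $h_k=2G_k'$. By parity, $\varphi_k$ is a multiple of $f_{k,0}$ for odd $k$ and of $f_{k,1}$ for even $k$. Let $\chi_k$ be the multiple of the other solution for which $[\varphi_k,\chi_k]=1$. Since $[f_{k,0},f_{k,1}]=1$, we have $G_k=\varphi_k\chi_k$ in both cases.

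\begin{lemma}\label{lem:est}
For all $k\geq1$ and $t\in J$,
\begin{align}
|h_k(t)-2\sigma_k\cos(2N_kt)|&\leq\frac C{1+kr},\label{eq:hest}\\
|\pi\varphi_k(t)^2-1-\sigma_k\cos(2N_kt)|&\leq\frac C{1+kr}+\frac{C\log(k+1)}k.\label{eq:phiest}
\end{align}
Moreover, for fixed $k$, $G_k(t)=O(r)$ and $h_k(t)\to-2/q$ as $r\to0$.
\end{lemma}

\begin{proof}
By parity, assume $t\geq0$. Write $N:=N_k\asymp k$ and $r_0:=1/N\leq1$. Let $\tilde\varphi_k:=f_{k,0}$ for odd $k$ and $\tilde\varphi_k:=Nf_{k,1}$ for even $k$, so that $\tilde\varphi_k$ is a multiple of $\varphi_k$.

\textit{Step 1: $r\geq r_0$.} Let $V(t):=(q^2-1)/(4\cos^2t)$. For a real solution $f$ of \eqref{eq:ode}, the function $Z:=e^{\mathrm{i}Nt}(f+\mathrm{i}f'/N)$ satisfies $Z'=\mathrm{i}e^{\mathrm{i}Nt}Vf/N$, so $|Z'|\leq V|Z|/N$. Since $\int_0^tV\leq C/r$ and $Nr\geq1$, Gronwall's inequality gives
\[
|Z(t)-Z(0)|\leq|Z(0)|\big(e^{C/(Nr)}-1\big)\leq C'|Z(0)|/(Nr).
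\]
Apply this to $f_{k,0}$ and to $Nf_{k,1}$. Uniformly in $k$ and $r\geq r_0$,
\[
\big(f_{k,0},\ f_{k,0}'/N,\ Nf_{k,1},\ f_{k,1}'\big)=(\cos Nt,\ -\sin Nt,\ \sin Nt,\ \cos Nt)+O(1/(Nr)).
\]
In this region we therefore have \eqref{eq:hest}, the bound $|G_k|\leq Cr_0$, and
\begin{align}\label{eq:tilde}
|2\tilde\varphi_k^2-1-\sigma_k\cos(2Nt)|\leq C/(1+kr).
\end{align}

\textit{Step 2: $r\leq r_0$.} Here $1+kr\leq2$, so \eqref{eq:hest} and \eqref{eq:tilde} follow once $h_k$ and $\tilde\varphi_k$ are bounded uniformly in $k$. As a function of $r$, $\varphi_k$ is a multiple of $\Phi(r):=\sin^\alpha(r)R_{k-1,q+2}(\cos r)$. By \eqref{eq:geg} in dimension $q+2$,
\[
|R_{k-1,q+2}'|\leq\frac{(k-1)(k+q)}{q+2}\leq\frac{N^2}3.
\]
Hence $5/6\leq R_{k-1,q+2}(\cos r)\leq1$ for $r\leq r_0$. It follows that $\Phi(r)\asymp r^\alpha$ and $|\Phi'(r)/\Phi(r)|\leq C/r$, uniformly in $k$. In particular, $|\tilde\varphi_k|$ is at most $C$ times its value at $r=r_0$, which is bounded by Step 1.

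Let $G(r):=G_k(\pi/2-r)$. The identity $(\chi_k/\varphi_k)'=\varphi_k^{-2}$ becomes $(G/\Phi^2)'=-\Phi^{-2}$. Therefore
\begin{align}\label{eq:G}
G(r)=\Phi(r)^2\Big\{\frac{G(r_0)}{\Phi(r_0)^2}+\int_r^{r_0}\frac{\mathrm{d}s}{\Phi(s)^2}\Big\},\qquad G'=2G\,\frac{\Phi'}{\Phi}-1.
\end{align}
As $2\alpha=q+1$ and $|G(r_0)|\leq Cr_0$, we obtain $|G(r)|\leq Cr^{q+1}(r_0^{-q}+r^{-q})\leq2Cr$. So $h_k=-2G'$ is uniformly bounded. For fixed $k$, $\Phi(r)\sim r^\alpha$ and $r\Phi'(r)/\Phi(r)\to\alpha$ as $r\to0$. Then \eqref{eq:G} gives $G(r)\sim r/q$ and $G'(r)\to2\alpha/q-1=1/q$, which proves the last assertion.

\textit{Step 3: normalization.} Since $2N$ is an integer and $N\asymp k$, integrating \eqref{eq:tilde} over $J$ gives $\int_J\tilde\varphi_k^2\dd t=\pi/2+O(\log(k+1)/k)$. These integrals are positive and converge to $\pi/2$, so their reciprocals equal $2/\pi+O(\log(k+1)/k)$. Now \eqref{eq:phiest} follows from \eqref{eq:tilde} and $\varphi_k^2=\tilde\varphi_k^2/\int_J\tilde\varphi_k^2\dd t$.
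\end{proof}

The next lemma is the Wronskian argument of \citet{PT} and \citet{Serier}, carried out with two singular endpoints.

\begin{lemma}\label{lem:bio}
For all $j,k\geq1$, $\int_J\varphi_j^2h_k\dd t=\delta_{jk}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:est}, $\varphi_j^2G_k$ vanishes at both endpoints. Integrating half of the integrand by parts,
\[
\int_J\varphi_j^2h_k\dd t=\int_J\big\{\varphi_j^2G_k'-(\varphi_j^2)'G_k\big\}\dd t=\int_J\big\{\varphi_j\chi_k[\varphi_j,\varphi_k]+\varphi_j\varphi_k[\varphi_j,\chi_k]\big\}\dd t.
\]
If $j=k$, the last integrand is $\varphi_k^2$, whose integral is one.

Let $j\neq k$. By \eqref{eq:ode}, $[\varphi_j,f]'=(N_j^2-N_k^2)\varphi_jf$ for $f=\varphi_k$ and for $f=\chi_k$. The integrand is therefore the derivative of $[\varphi_j,\varphi_k][\varphi_j,\chi_k]/(N_j^2-N_k^2)$. As $r\to0$, $[\varphi_j,\varphi_k]=O(r^{2\alpha-1})=O(r^q)$. The factor $[\varphi_j,\chi_k]$ stays bounded, because its derivative is a multiple of $\varphi_j\chi_k=(\varphi_j/\varphi_k)G_k=O(r)$. So the product vanishes at both endpoints and the integral is zero.
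\end{proof}

\begin{lemma}\label{lem:bessel}
For every finitely supported real sequence $\{x_k\}$,
\[
\Big\|\sum_kx_kh_k\Big\|_{L^2(J)}+\Big\|\sum_kx_k(\varphi_k^2-1/\pi)\Big\|_{L^2(J)}\leq C\Big(\sum_kx_k^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We bound the contribution of each term in \eqref{eq:hest} and \eqref{eq:phiest}. The frequencies $2N_k=2k+q-1$ are distinct positive integers of the same parity, so the functions $\cos(2N_kt)$ are orthogonal on $J$, with squared norm $\pi/2$. The sequence $\{\log(k+1)/k\}$ is square-summable, so its contribution is controlled by the Cauchy--Schwarz inequality. For the remaining term, note that
\[
\sum_{k\geq1}\frac{k^{-1/2}}{1+kr}\leq\int_0^\infty\frac{s^{-1/2}}{1+sr}\dd s=\pi r^{-1/2}.
\]
The Cauchy--Schwarz inequality then gives
\[
\int_0^\infty\Big(\sum_k\frac{|x_k|}{1+kr}\Big)^2\dd r\leq\pi\sum_kx_k^2\,k^{1/2}\int_0^\infty\frac{r^{-1/2}}{1+kr}\dd r=\pi^2\sum_kx_k^2.\qedhere
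\]
\end{proof}

\end{document}
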